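\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathcal Z}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbf E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Strictly Proper Ensemble Scoring Rules and Tight Bounds on the Minimum Risk with an Application to Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which minimum risks can be bounded arbitrarily tightly by the entropy of a scoring rule that is exactly proper and sees only a fixed number of samples from the forecast. These are the minimum risks that are uniform limits of concave polynomials. We construct an explicit score that does this for regularized kernel machines, including the SVM, at a rate independent of the kernel and the dimension. For the zero-one loss on a countable domain we give a complete answer: such scores exist if and only if the class of classifiers has finite Littlestone dimension. Finally, we show that for real valued losses online learnability is not enough. There is a linear decision problem whose minimum risk is Lipschitz in the Maximum Mean Discrepancy and is a uniform limit of polynomials, yet stays a fixed distance from every concave polynomial.
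\end{abstract}

\noindent{\it Keywords:} strictly proper scoring rule, fair score, kernel score, minimum risk, Bayes error bound, concave polynomial, Littlestone dimension, maximum mean discrepancy

\section{Introduction}
Every decision problem defines a proper scoring rule: act optimally for the quoted distribution and record the loss. The entropy of this rule is the minimum risk \cite{Savage,GD,GR}. Weather ensembles and generative models, however, supply samples and not distributions. One can train on those samples and test on real data \cite{Esteban}, but this is not proper, since a wrong training distribution can do better than the right one \cite{Gonzalez}. Scores that remain exactly proper for a finite ensemble are called fair \cite{Ferro}. The main examples are kernel scores, whose divergence is the squared Maximum Mean Discrepancy (MMD) \cite{GR,MMD}. Their entropy is quadratic, so it cannot follow a general minimum risk.

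Masnadi-Shirazi \cite{MS} sought a kernel score that is strictly proper, goes beyond the MMD and bounds the Bayes error tightly. Theorem 6 of that paper identifies the proposed Kernel Score with a minimum risk, and Theorem 8 constructs concave polynomials that decrease to $\min(p,1-p)$; see also \cite{AD}. That Kernel Score is a nonlinear function of two distributions and is not the expectation of a score given to single outcomes. As a minimum risk, its natural role is that of an entropy. The polynomials then acquire a second meaning, because concave polynomials are exactly the entropies of fair scores. This suggests the question studied here: \emph{which minimum risks have arbitrarily tight concave polynomial upper bounds?}

The closest earlier work is that of Ferro \cite{Ferro} and of Frongillo, Kimpara and Waggoner \cite{FKW}, who show that on a finite outcome space a proper divergence can be implemented with finitely many samples exactly when it is a polynomial. On a fixed finite space our question is answered by coconvex approximation \cite{Shvedov}, with a degree that depends on the number of outcomes. This gives nothing on an infinite space. Aiyer et al.\ \cite{Aiyer} study the approximate evaluation of generative models from samples, where exact propriety is not required.

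We obtain three answers. First, the minimum risk of a regularized kernel machine has tight scores at a polynomial rate. The score combines a Gibbs predictor with a kernel score whose kernel is learned from the ensemble. Second, the minimum error of a class of classifiers has tight scores exactly when the class has finite Littlestone dimension, the quantity that governs online and private classification \cite{Littlestone,ALMM,BLM}. In particular, thresholding a one dimensional projection is already too hard. Third, the link with online learning breaks for real valued losses, even for linear losses on the unit ball of a Hilbert space. The obstruction is that exact propriety forces a form of analyticity.

Section 2 collects the background and Section 3 reduces the question to concave polynomials. Sections 4, 5 and 6 present the three answers. Section 7 discusses computation and Section 8 concludes. All proofs are in the supplementary material.

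\section{Background Material Review}
Here we fix notation for ensemble scores, minimum risks and kernel embeddings.

\subsection{Proper Scoring Rules for Ensembles}
Let $\Z$ be a standard Borel space of outcomes. We orient scores as losses. An \emph{$m$-member score} is a bounded measurable function $s(z_1,\dots,z_m;z)$, and its expectation is
\[
S(P,Q)=\E\, s(z_1,\dots,z_m;z),\qquad z_1,\dots,z_m\sim P,\quad z\sim Q\quad\text{independent}.
\]
It is \emph{proper} if the divergence $S(P,Q)-S(Q,Q)$ is nonnegative for all probability measures $P,Q$, and \emph{strictly proper} if it is positive whenever $P\ne Q$. Its \emph{entropy} is $H(Q)=S(Q,Q)$. We write $S(P,z)$ for $S(P,\delta_z)$, $P\ell$ for $\int\ell\,dP$, and $\hat P_T$ for the empirical distribution of a sample $T$.

\subsection{Minimum Risk and the Littlestone Dimension}
A decision problem is a family of measurable losses $\ell_a$ on $\Z$ indexed by actions $a$. Its minimum risk is $R(P)=\inf_aP\ell_a$. In classification $\Z=\mathcal X\times\{-1,1\}$, and a nonempty class $\F$ of classifiers has minimum error
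\[
R_\F(P)=\inf_{f\in\F}P(f(x)\ne y).
\]
The \emph{Littlestone dimension} of $\F$ \cite{Littlestone} is the largest depth of a complete binary tree, with points of $\mathcal X$ at its internal nodes, in which the labeled examples along every root-to-leaf path agree with some $f\in\F$. Families of sets are treated as classes of indicators, and the empty family has dimension $-1$.

\subsection{Kernel Embedding of Probability Distributions}
Let $k$ be a measurable positive semidefinite kernel on $\Z$ with $k(z,z)\le1$, and let $\mu_P$ be the mean embedding of $P$ in its Reproducing Kernel Hilbert Space (RKHS). The two-member kernel score
\begin{equation}\label{eq:ks}
s_k(z_1,z_2;z)=k(z_1,z_2)-k(z_1,z)-k(z_2,z)+k(z,z)
\end{equation}
has entropy in $[0,1]$ and divergence $\|\mu_P-\mu_Q\|^2$. It is strictly proper when $k$ is characteristic \cite{MMD}. Such a kernel exists on every standard Borel space, by pulling back a Gaussian kernel from the line.

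\section{Tight Scores and Concave Polynomials}
\begin{definition}
A score is \emph{$\epsilon$-tight} for $R$ if $R(Q)\le S(Q,Q)\le R(Q)+\epsilon$ for every $Q$.
\end{definition}

To see what this provides, take finitely many actions and outcomes and a proper $\epsilon$-tight score. The affine function $S(P,\cdot)$ lies above $R$. By the minimax theorem there is a randomized action, depending only on $P$, whose risk under every $Q$ is at most $S(P,Q)$. Its excess risk under $Q$ is therefore at most $\epsilon$ plus the divergence.

\begin{definition}
A \emph{polynomial of degree $n$} is a function $G(P)=\int h\,dP^n$ with $h$ bounded and measurable on $\Z^n$.
\end{definition}

We may take $h$ symmetric, and we may raise the degree by adding unused variables. For a finite signed measure $\Delta$ of total mass zero, primes denote derivatives at $P$ in the direction $\Delta$. Thus, for symmetric $h$,
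\begin{equation}\label{eq:hess}
G''=n(n-1)\,\E_{T\sim P^{n-2}}\iint h(T,x,y)\,\Delta(dx)\Delta(dy).
\end{equation}
The polynomial is convex if and only if $G''\ge0$ for all $P$ and $\Delta$. Directions that leave the set of probability measures are covered by mixing $P$ with a small multiple of $|\Delta|$ and passing to the limit. The next lemma is a form of the known representations \cite{Savage,Ferro,FKW}.

\begin{lemma}\label{lem:poly}
The entropy of a proper $m$-member score is a concave polynomial of degree $m+1$, and $S(P,Q)=H(P)+H'$ with $\Delta=Q-P$. Conversely, a concave polynomial $H(P)=\int h\,dP^m$ with $m\ge2$ is the entropy of the proper score
\begin{equation}\label{eq:score}
s(z_1,\dots,z_m;z)=\sum_{i=1}^m h(z_1,\dots,z_{i-1},z,z_{i+1},\dots,z_m)-(m-1)h(z_1,\dots,z_m).
\end{equation}
This score can be made strictly proper with an arbitrarily small increase in entropy.
\end{lemma}
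\begin{proof} See supplementary material \ref{app:poly}. \end{proof}

Approximating $R$ by a polynomial is usually easy, since one can take $\E R(\hat P_T)$. The difficulty is to keep concavity in all directions at once.

\section{The Gibbs Kernel Score}
Let $\ell_a(z)\in[0,1]$ be jointly measurable and let $\nu$ be any prior on the actions. The free energy is a regularized minimum risk \cite{Catoni}:
\begin{equation}\label{eq:free}
F_\lambda(P)=-\frac1\lambda\log\int e^{-\lambda P\ell_a}\,\nu(da)=\inf_\rho\Big\{\int P\ell_a\,\rho(da)+\frac{KL(\rho\|\nu)}{\lambda}\Big\}.
\end{equation}

\begin{definition}
Let $n\ge2$, $\eta=2^{-10}n^{-1/2}$ and $\lambda=n\eta$. For a sample $T$, let $\nu_T$ be the probability measure $M_T^{-1}\prod_{z\in T}(1-\eta\ell_a(z))\,\nu(da)$, where $M_T$ is the normalizing constant. Define the learned kernels
\[
\kappa_T(z,z')=\int\ell_a(z)\ell_a(z')\,\nu_T(da),\qquad \Gamma_T=\frac{16}{16-\kappa_T}.
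\]
The \emph{Gibbs Kernel Score} is the $(n+2)$-member score (\ref{eq:score}) with
\[
h(T,z,z')=\frac1\lambda\Big[-\log M_T+2^{-12}\big(2-\Gamma_T(z,z')\big)\Big],\qquad T\in\Z^n.
\]
\end{definition}

\begin{Thm}\label{thm:gibbs}
For every loss and prior as above, the Gibbs Kernel Score is proper and is $n^{-1/2}$-tight for $F_\lambda$.
\end{Thm}
\begin{proof} See supplementary material \ref{app:gibbs}. \end{proof}

The two terms of $h$ correct each other. The kernel term supplies curvature along products of losses, where the logarithm can have the wrong sign. The logarithm supplies the curvature that pays for learning the kernel. A Gaussian process prior now gives a strictly proper score for kernel machines.

\begin{Thm}\label{thm:svm}
Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$ and separable RKHS $\mathcal H$. Let $\phi\ge0$ be a $1$-Lipschitz margin loss with $\phi(0)\le1$, let $0<\tau\le1$, and put
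\[
R_\tau(P)=\inf_{w\in\mathcal H}\Big\{\E_P\,\phi(yw(x))+\frac\tau2\|w\|_{\mathcal H}^2\Big\}.
\]
For every $m\ge4$ there is a strictly proper $m$-member score that is $K\tau^{-3/4}m^{-1/4}$-tight for $R_\tau$, where $K$ is an absolute constant.
\end{Thm}
\begin{proof} See supplementary material \ref{app:svm}. \end{proof}

The hinge and logistic losses qualify, and $\phi$ need not be convex.

\section{The Littlestone Dimension Connection}
For the zero-one loss the question has a complete answer.

\begin{Thm}\label{thm:main}
Let $\mathcal X$ be countable. Strictly proper $\epsilon$-tight scores for $R_\F$ exist for every $\epsilon>0$ if and only if $\F$ has finite Littlestone dimension $d$. In that case the number of members can be bounded in terms of $d$ and $\epsilon$ alone.
\end{Thm}
\begin{proof} See supplementary material \ref{app:main}. \end{proof}

Theorem \ref{thm:gibbs} does not give the existence half. Already for the class of singletons on an infinite domain, no prior puts a fixed amount of mass on good classifiers for every distribution. The other half has a quantitative form, valid on any $\mathcal X$.

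\begin{Thm}\label{thm:lower}
Let $\F$ have Littlestone dimension $d\le\infty$.
\begin{enumerate}
\item If a proper $m$-member score is $\frac1{16}$-tight for $R_\F$, then $d\le24(m+1)^4$.
\item If $d\ge16m$, every $m$-member score with values in $[0,1]$ and with $|S(Q,Q)-R_\F(Q)|\le\frac1{16}$ for all $Q$ satisfies
\[
\sup_{P,Q}\,\big[S(Q,Q)-S(P,Q)\big]\ge\frac1{128m}.
\]
\end{enumerate}
\end{Thm}
\begin{proof} See supplementary material \ref{app:lower}. \end{proof}

For example, project the embedded data onto a fixed vector as in \cite{MS}, and let $\F$ consist of the thresholds on this projection. If the projection takes infinitely many values, $\F$ has VC dimension one and infinite Littlestone dimension. Its minimum error is easy to estimate, but no ensemble size gives a proper $\frac1{16}$-tight score. By the second part, training any accurate threshold learner on the ensemble and testing it on real data rewards some false forecast.

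\section{A Minimum Risk with No Tight Score}
Theorems \ref{thm:svm} and \ref{thm:main} suggest two general conjectures: that online learnability suffices, or at least that Lipschitz continuity in the MMD does. Both are false.

Let $\Z$ be the unit sphere of $\ell_2$ with the linear kernel. For a subset $W$ of the unit ball, the losses $\ell_v(z)=(1-\ip vz)/2$, $v\in W$, have minimum risk
\[
R_W(P)=\frac12-\frac12\sup_{v\in W}\ip{v}{\mu_P}.
\]
This problem has online regret $O(\sqrt t)$ after $t$ rounds \cite{Zinkevich}. Every difference $|P\ell_v-Q\ell_v|$ is at most $\frac12\|\mu_P-\mu_Q\|$, so the score (\ref{eq:ks}) already detects every discrepancy that matters to it. Moreover, the polynomial $\E_{T\sim P^m}R_W(\hat P_T)$ is within $1/(2\sqrt m)$ of $R_W$.

\begin{Thm}\label{thm:sep}
There is a countable subset $W$ of the unit ball such that no proper score, with any finite number of members, is $\frac1{20}$-tight for $R_W$.
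\end{Thm}
\begin{proof} See supplementary material \ref{app:sep}. \end{proof}

By Lemma \ref{lem:poly}, $R_W$ is at uniform distance at least $1/40$ from every concave polynomial. The result recalls the theorem of Nemirovskii and Semenov \cite{NS} that polynomials are not dense in the uniformly continuous functions on the Hilbert ball. Our polynomials are in $P$ and not in $\mu_P$, and they do approximate $R_W$. Only their concavity fails.

\section{Computing the Scores in Practice}
With $N$ actions and the uniform prior, $R\le F_\lambda\le R+\lambda^{-1}\log N$, so the Gibbs Kernel Score is $(1+1024\log N)n^{-1/2}$-tight for $R$. Each term of (\ref{eq:score}) changes at most one factor in each weight, and the whole score takes $O(nN)$ operations. In Theorem \ref{thm:svm} the score is built from $(m+1)$-dimensional Gaussian integrals determined by the Gram matrix. We do not claim that these can be evaluated efficiently, and none of our constants is optimized. The construction behind Theorem \ref{thm:main} uses nested inductions and gives an ensemble size far too large for use.

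\section{Conclusion}
Exact propriety, a finite ensemble and a tight bound on the minimum risk are compatible for regularized kernel machines. For the zero-one loss they are compatible precisely for Littlestone classes. For general losses they can fail even when the problem is online learnable and controlled by the MMD. We leave open whether a number of members polynomial in $d$ and $1/\epsilon$ suffices in Theorem \ref{thm:main}, and what characterizes the real valued case.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}
The entropy is a polynomial of degree $m+1$ by definition. It is concave because $H=\min_PS(P,\cdot)$. Put $P_t=P+t(Q-P)$. For $0<t<1$, the affine function $u\mapsto S(P_t,P_u)$ lies above $H(P_u)$ and touches it at $u=t$, so it is the tangent there. Letting $t\to0$ gives $S(P,Q)=H(P)+H'$.

Conversely, (\ref{eq:score}) has expectation $H(P)+H'$, which is at least $H(Q)$ by concavity and equals it when $P=Q$. Adding a small multiple of (\ref{eq:ks}) with a characteristic kernel makes the score strictly proper.

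\section{Proof of Theorem \ref{thm:gibbs}}\label{app:gibbs}
Let $A(P)=\E\log M_T$ and $B(P)=\E\,\Gamma_T(z,z')$, with $T\sim P^n$ and $z,z'\sim P$. Jensen's inequality, used in each direction, gives
\[
\log\int e^{nP\log(1-\eta\ell_a)}\,\nu(da)\le A(P)\le\log\int(1-\eta P\ell_a)^n\,\nu(da).
\]
Since $-u-u^2\le\log(1-u)\le-u$ on $[0,\frac12]$, we get $F_\lambda\le-A/\lambda\le F_\lambda+\eta$. The other term of the entropy lies between $0$ and $2^{-12}/\lambda=\frac14n^{-1/2}$. This proves tightness. It remains to show that $A+2^{-12}B$ is convex.

\paragraph{Notation.} Fix $\Delta$ and $T\in\Z^{n-2}$, and put $\rho=\nu_T$. Let $V^2$ be the variance of $\int\ell_a\,d\Delta$ under $a\sim\rho$, and let
\[
N_j^2=\int\Big(\int\ell_{a_1}\cdots\ell_{a_j}\,d\Delta\Big)^2d\rho^j,\quad
Y^2=\sum_{j\ge1}32^{-j}N_j^2,\quad r=\sum_{j\ge2}(8\eta)^jN_j,\quad b=8\eta V+r.
\]
Note that $N_0=0$. By Cauchy--Schwarz,
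\begin{equation}\label{eq:cs}
\sum_{j\ge1}8^{-j}N_j\le Y,\qquad r^2\le Y^2\sum_{j\ge2}(2^{11}\eta^2)^j\le2^{23}\eta^4Y^2.
\end{equation}
Adjoin two outcomes $x,y$ to $T$ and put $w_a=(1-\eta\ell_a(x))(1-\eta\ell_a(y))$. Then
\[
\log M_{T,x,y}=\log M_T+\log\rho(w),\qquad
\kappa:=\kappa_{T,x,y}(z,z')=\frac{\rho\big(w\,\ell(z)\ell(z')\big)}{\rho(w)},
\]
and $\Gamma:=\Gamma_{T,x,y}(z,z')=\sum_{l\ge0}16^{-l}\kappa^l$.

\paragraph{Expansion.} Expand $\log\rho(w)$ and $1/\rho(w)$ in powers of $1-\rho(w)$, and write products of $\rho$-integrals as integrals over independent copies of $a$. Every resulting term is a coefficient times the integral of a product of losses, in which each of $x,y,z,z'$ meets each copy at most once. We use three observations.

First, suppose that two of these variables occur $i$ and $j$ times in a term. Integrating both against $\Delta$ gives at most $N_iN_j$ times the coefficient in absolute value. This follows from Cauchy--Schwarz, since the other factors lie in $[0,1]$.

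Second, $N_1$ can be replaced by $V$ when the variable that occurs once is $x$ or $y$. Indeed, if $a\mapsto\ell_a(x)$ is a constant, then $\kappa$ does not depend on that constant, and neither does any part of $\log\rho(w)$ of positive degree in $y$. So the parts that are linear in $\ell(x)$, grouped by their degree in $y$, vanish on constants. In them we may replace $\ell_a(x)$ by $\ell_a(x)-\rho(\ell(x))$. The same holds for $y$.

Third, put $u=(1+s)(1+t)$. The absolute coefficients of the terms of degrees $(i,j)$ in $(x,y)$ add up to at most $\eta^{i+j}$ times the coefficient of $s^it^j$ in a majorant. The majorant is $-\log(2-u)$ for $\log\rho(w)$ and $(u/(2-u))^l$ for $\kappa^l$. At $s=t=\frac18$ these are at most $\frac13$ and $2^l$. The sums are therefore at most $\frac13(8\eta)^{i+j}$ and $2^l(8\eta)^{i+j}$. As $\eta\le\frac18$, the sum for $\kappa^l$ over all $j$ is at most $2^l(8\eta)^i$, and all the expansions converge absolutely.

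\paragraph{The logarithm.} The part of $\log\rho(w)$ of degrees $(1,1)$ is $\eta^2\mathrm{Cov}_\rho(\ell(x),\ell(y))$. Hence
\[
\iint\log\rho(w)\,\Delta(dx)\Delta(dy)\ge\eta^2V^2-\tfrac13(16\eta Vr+r^2)\ge\tfrac12\eta^2V^2-15r^2.
\]
By (\ref{eq:hess}), $A''\ge n^2\,\E_T[\frac14\eta^2V^2-15r^2]$.

\paragraph{The kernel term.} The two derivatives of $B$ fall on $(z,z')$, on $(x,z)$ or on $(x,y)$, with multiplicities $2$, $4n$ and $n(n-1)$. Since $\nu_{T,x,y}\ge\rho/2$, we have $\iint\kappa^l\Delta(dz)\Delta(dz')\ge2^{-l}N_l^2$. Together with the three observations and (\ref{eq:cs}), this gives, for all values of the remaining variables,
\[
\iint\Gamma\,\Delta(dz)\Delta(dz')\ge Y^2,\quad
\Big|\iint\Gamma\,\Delta(dx)\Delta(dz)\Big|\le bY,\quad
\Big|\iint\Gamma\,\Delta(dx)\Delta(dy)\Big|\le b^2.
\]
Therefore
\[
B''\ge\E_T[2Y^2-4nbY-n^2b^2]\ge\E_T[Y^2-5n^2b^2]\ge\E_T[Y^2-640n^2\eta^2V^2-10n^2r^2].
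\]
Adding the two bounds and using (\ref{eq:cs}) with $n^2\eta^4=2^{-40}$,
\[
(A+2^{-12}B)''\ge\E_T[2^{-12}Y^2-16n^2r^2]\ge2^{-13}\E_TY^2\ge0.
\]

\section{Proof of Theorem \ref{thm:svm}}\label{app:svm}
Put $b=1+\sqrt{2/\tau}$ and $\tilde\phi=\min(\phi,b)$. Replacing $\phi$ by $\tilde\phi$ does not change $R_\tau$. Indeed, comparison with $w=0$ restricts both infima to $\|w\|\le\sqrt{2/\tau}$, where the two losses agree.

Let $n=m-2$ and $\sigma^2=b/(\lambda\tau)$. Let $(e_j)$ be an orthonormal basis of $\mathcal H$ and let $\nu$ be the law of a sequence $\xi$ of independent standard Gaussians. Put $w_\xi(x)=\sigma\sum_j\xi_je_j(x)$, or $0$ where the series diverges. For each $x$ the series converges almost surely and $\E|w_\xi(x)|\le\sigma$. Use the losses $\ell_\xi(x,y)=\tilde\phi(yw_\xi(x))/b$.

In (\ref{eq:free}), take for $\rho$ the shift of $\nu$ that adds $w\in\mathcal H$ to $w_\xi$. Then $(b/\lambda)KL(\rho\|\nu)=\tau\|w\|^2/2$, so $bF_\lambda\le R_\tau+\sigma$.

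Conversely, let $KL(\rho\|\nu)<\infty$. Talagrand's inequality \cite{Talagrand} gives a coupling of $\xi'\sim\rho$ and $\xi\sim\nu$ with $\E\|\xi'-\xi\|_{\ell_2}^2\le2KL(\rho\|\nu)$. The random function $w=\sigma\sum_j(\xi'_j-\xi_j)e_j$ lies in $\mathcal H$, and
\[
b\,\E\,P\ell_{\xi'}+\frac b\lambda KL(\rho\|\nu)\ge\E\Big[\E_P\tilde\phi(yw(x))+\frac\tau2\|w\|^2\Big]-\sigma\ge R_\tau(P)-\sigma.
\]
Thus $|bF_\lambda-R_\tau|\le\sigma$. If $s$ is the Gibbs Kernel Score, then $bs+\sigma$ is proper and $(2\sigma+bn^{-1/2})$-tight. Since $b\le3\tau^{-1/2}$, this is $O(\tau^{-3/4}m^{-1/4})$. Lemma \ref{lem:poly} gives strict propriety.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Necessity follows from Theorem \ref{thm:lower}. For sufficiency, first let $\Z$ be finite. The family $\mathcal E$ of sets $\{(x,y):f(x)=y\}$, $f\in\F$, has Littlestone dimension $d$, and $1-R_\F(P)=\max_{E\in\mathcal E}P(E)$. We approximate this function by a convex polynomial. From now on $x,y$ denote points of $\Z$, and $\|P-Q\|_\C=\max_{C\in\C}|P(C)-Q(C)|$.

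The plan is to replace the maximum by a smooth function that depends locally on few sets. Its Bernstein polynomial then fails to be convex only slightly, and only along those sets. Most of the work goes into building a convex polynomial that covers this failure.

A quantity is called \emph{bounded} if it is bounded in terms of $d$ and the numerical parameters of the statement at hand. Such bounds never depend on $\Z$ or on particular sets or distributions. We use two standard facts.
\begin{itemize}
\item[(F1)] A \emph{ladder} of length $N$ in a family consists of points $z_1,\dots,z_N$ and members $C_1,\dots,C_N$ with $z_i\in C_j$ exactly when $i\le j$. The Littlestone dimension and the maximal length of a ladder are each bounded in terms of the other \cite{Shelah,ALMM}. Bounded dimension passes to the dual family and to Boolean combinations of boundedly many members \cite{ALMM,ABMS}.
\item[(F2)] The VC dimension is at most the Littlestone dimension. So for families $\C$ of bounded dimension, $\E_{T\sim P^n}\|\hat P_T-P\|_\C\to0$ uniformly in $P$ and $\C$ \cite{VC}.
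\end{itemize}

\subsection{Few Near Maximizers}
The rank used in the next proof is a variant of that of Moran and Yan \cite{MY}. The counting step is the irreducibility argument of \cite{GGKM}, as presented in \cite{Lyu}.

\begin{lemma}\label{lem:few}
Let $\C\ne\emptyset$ have Littlestone dimension at most $e$, let $\epsilon>0$, and put $\gamma=\epsilon/(2e+1)$. There are a family $\G$ of sets and numbers $b_g$ such that
\[
\Psi(P)=\max_{g\in\G}\,(P(g)+b_g),\qquad\G_t(P)=\{g\in\G:P(g)+b_g\ge\Psi(P)-t\}
\]
have the following properties for all $P,Q$.
\begin{enumerate}
\item[(i)] $\|P\|_\C\le\Psi(P)\le\|P\|_\C+\epsilon$.
\item[(ii)] $|\G_\gamma(P)|$ is bounded.
\item[(iii)] If $\|P-Q\|_\C\le\gamma/12$, then $\G_{\gamma/2}(P)\subseteq\G_\gamma(Q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar\C$ consist of the sets that agree, on any $e+1$ or fewer points, with some member of $\C$. It has dimension at most $e$, since a path in a tree of depth $e+1$ involves only $e+1$ points. Apply (F2) to symmetric differences. We get a bounded $k\ge e+1$ such that every $P$ has a \emph{net} of at most $k$ points: members $g,g'$ of $\bar\C$ that agree on it satisfy $P(g\triangle g')\le\gamma/12$.

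Put $K=k+e+1$. For $0\le r\le e+1$, let $\mathcal U_r$ consist of the sets $g$ such that $\{C\in\C:C\cap A=g\cap A\}$ has dimension at least $r$ whenever $|A|\le K-r$. Then $\C\subseteq\mathcal U_0$ and $\mathcal U_{e+1}=\emptyset$. Let $\G=\bigcup_r\mathcal U_r\subseteq\bar\C$ and $b_g=2\gamma\max\{r:g\in\mathcal U_r\}$.

Each $g\in\G$ agrees on any net with a member of $\C$, which gives (i). In the setting of (iii), a net for $(P+Q)/2$ gives $|P(g)-Q(g)|\le\gamma/4$ for all $g\in\G$, and (iii) follows.

For (ii), we claim that if a family $\mathcal A$ of dimension at most $e$ has more than $(K+1)^e$ members, then some set $g^*$ agrees with at least two members on every set of at most $K$ points. Suppose there is no such $g^*$, a property that passes to subfamilies. Let $g^*$ contain those $z$ for which the members containing $z$ have the same dimension as $\mathcal A$. At each point, the members that disagree with $g^*$ form a family of smaller dimension. So $\mathcal A$ is covered by $K$ such families and one further member. Induction on the dimension gives $|\mathcal A|\le1+K(K+1)^{e-1}\le(K+1)^e$, starting from $|\mathcal A|\le1$ in dimension zero. This proves the claim.

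Let $\mathcal A$ consist of the $g\in\G_\gamma(P)$ with $b_g=2\gamma r$, and suppose it is large enough to yield $g^*$. If $|A|\le K-r-1$, two members agree with $g^*$ on $A$ and differ at some point $z$. Both labels at $z$ then leave a subfamily of $\C$ of dimension at least $r$. Hence $g^*\in\mathcal U_{r+1}$. Also $g^*$ agrees with a member of $\mathcal A$ on a net for $P$, so
\[
P(g^*)+b_{g^*}\ge\Psi(P)-\gamma-\gamma/12+2\gamma>\Psi(P).
\]
This is impossible. Thus $|\G_\gamma(P)|\le(e+1)(K+1)^e$.
\end{proof}

\subsection{Safe Selectors}
A polynomial has \emph{size} at most $n$ if it can be written with degree $n$ and $|h|\le n$. A \emph{selector} reads a bounded number of independent points from $P$, may toss finitely many coins, and returns a label or nothing. It returns nothing whenever one of its steps is undefined. Let $\pi_\omega(P)$ be the probability that it returns $\omega$.

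The selector is \emph{safe} if, for any convex polynomials $G_\omega$ of size at most $n$, there is a convex polynomial $U$, of size bounded in terms of $n$ and the parameters, with
\[
U''\ge\sum_\omega\pi_\omega(P)\,G_\omega''\qquad\text{for all }P,\Delta.
\]
A selector that reads no data is safe. Safe selectors also compose. We may run one, then run on fresh points a second one chosen according to the first label, and return any function of the two labels. If the bounds for the second are uniform, applying the definition twice shows that the result is safe.

We say that an object can be \emph{safely found under $Q$} if a safe selector, not depending on $Q$, returns it with probability bounded away from zero. If $Q(A)$ is bounded away from zero, whatever is safely found under $Q(\cdot|A)$ is safely found under $Q$, because all the points read may fall in $A$.

For a family $\D$ put $q_\D=(\sum_A|\Delta(A)|)^2$, where $A$ runs over the atoms generated by $\D$. This increases with $\D$. If $|\psi(x,y)|\le1$ and $\psi$ depends only on the atoms containing $x$ and $y$, then $|\iint\psi\,d\Delta\,d\Delta|\le q_\D$.

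\begin{lemma}\label{lem:sub}
Fix $\beta>0$ and a safe selector that returns families of boundedly many sets. There are a bounded $n_0$ and a convex polynomial $U$ of bounded size with the following property. Let $n\ge n_0$ and $\mathcal T\subseteq\Z^n$. Suppose that for each $T\in\mathcal T$ the selector, run under $\hat P_T$, returns a family containing a given family $\D_T$ with probability at least $\beta$. Then $\E_{T\sim P^n}[1_{\mathcal T}(T)\,q_{\D_T}]\le U''$.
\end{lemma}
\begin{proof}
Let the selector read $k$ points and take $n_0\ge2k^2/\beta$. Give it $k$ entries of $T$ drawn without replacement. Given $T$, their law is within $\beta/2$ of $\hat P_T^k$ in total variation. Unconditionally their law is $P^k$. Hence
\[
\tfrac\beta2\,\E[1_{\mathcal T}\,q_{\D_T}]\le\sum_\D\pi_\D(P)\,q_\D.
\]
Now $q_\D\le G_\D''$ for $G_\D=2^{|\D|}\sum_AP(A)^2$, and safety applies.
\end{proof}

Note that $U$ does not depend on $n$. The next lemma produces new safe selectors.

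\begin{lemma}\label{lem:square}
Suppose a selector satisfies $\sum_\omega\max(-\pi_\omega'',0)\le U''$ for a convex polynomial $U$ of bounded size. Then the selector that runs it twice, and returns $\omega$ only if both runs do, is safe.
\end{lemma}
\begin{proof}
After rescaling and shifting we may assume $0\le G_\omega\le1$. Dropping the subscript, put $V=32+(1+G)^2$. Then $32\le V\le36$, $V''\ge2G''$ and $(V')^2\le8V''\le VV''/4$. It follows that $|4\pi\pi'V'|\le2(\pi')^2V+\frac12\pi^2V''$, and so
\[
(\pi^2V)''=2(\pi')^2V+2\pi\pi''V+4\pi\pi'V'+\pi^2V''\ge\pi^2G''-72\max(-\pi'',0).
\]
Thus $\sum_\omega\pi_\omega^2V_\omega+72U$ has the required second derivative. Its size is bounded because a run returns at most one label.
\end{proof}

\subsection{Safe Estimation of the Distribution}
We use Shelah's binary rank \cite{Shelah}. For $B\subseteq\Z$, let $\mathrm{rk}(B)$ be the largest depth of a complete binary tree of membership questions from $\mathcal E$ in which every path is followed by a point of $B$, with $\mathrm{rk}(\emptyset)=-1$. The rank is monotone, and $\mathrm{rk}(\Z)$ is bounded by (F1). For $B\ne\emptyset$ and $E\in\mathcal E$, at least one of $B\cap E$ and $B\setminus E$ has smaller rank than $B$.

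Let $\C_{r,c}$ consist of $\emptyset$ and the sets of rank at most $r$ that are intersections of at most $c$ members of $\mathcal E$ or their complements.

\begin{lemma}\label{lem:est}
Let $-1\le r\le\mathrm{rk}(\Z)$, $c\ge1$ and $0<\alpha<1$. Under every $Q$ one can safely find a distribution $\omega$ with $\|\omega-Q\|_{\C_{r,c}}\le\alpha$.
\end{lemma}
\begin{proof}
It is enough to find numerical estimates accurate to $\alpha/2$, since we can then choose any distribution that fits them to $\alpha/2$. In the same way, if $Q$ is supported on a known set, we can take $\omega$ to be supported there.

We use induction on $r$, the case $r=-1$ being trivial. Let $r\ge0$. Choose a maximal family $\Theta$ of members of $\C_{r,c}$ of rank $r$ whose pairwise intersections have smaller rank. These intersections lie in $\C:=\C_{r-1,2c}$. By (F1), $\C$ has no ladder of some bounded length $N$.

\medskip\noindent\emph{Claim. One can safely find $\theta\in\Theta$ under every $Q$ with $Q(\theta)=1$ and $\|Q\|_\C\le\delta:=16^{-N}$.}
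\medskip

A \emph{history} of length $j$ consists of distributions $p_1,\dots,p_j$ and sets $C_1,\dots,C_j\in\C$ with
\[
p_i(C_l)\ge1-\tfrac1{2N}\quad(i\le l),\qquad p_i(C_l)=0\quad(i>l).
\]
There is none of length $N$, since a suitable point from each $p_i$ would give a ladder. For a history put
\[
O=\Z\setminus\textstyle\bigcup_lC_l,\qquad\Theta'=\{\theta\in\Theta:p_i(\theta)\ge1-\tfrac1{4N}\text{ for all }i\}.
\]
We prove the following by downward induction on $j$, with bounds uniform over histories: one can safely find $\theta$ whenever $\theta\in\Theta'$, $Q(\theta\cap O)=1$ and $\|Q\|_\C\le16^{j-N}$. This is vacuous for $j=N$, and it is the Claim for $j=0$. Fix a history of length $j<N$ and put $\tau=4\cdot16^{j-N}\le\frac14$.

\smallskip\noindent\emph{Step 1.} We first find $\theta\in\Theta'$ when $Q(\theta\cap O)=1$ and $\tau/2\le\|Q\|_\C\le2\tau$. By the induction on $r$, safely find $\omega$ supported on $O$ and within $\tau/(32N)$ of $Q$ on $\C_{r-1,3c}$. Let $C^*$ maximize $\omega$ over $\C$ and put $p_{j+1}=\omega(\cdot|C^*)$. We have $\omega(C^*)\ge\tau/4$ and $\omega(C^*)-\omega(C^*\cap\theta)\le\tau/(16N)$. Hence $p_{j+1}(\theta)\ge1-\frac1{4N}$.

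If exactly one member of $\Theta'$ satisfies this inequality, return it. Otherwise let $C_{j+1}$ be the intersection of two that do. This extends the history. The complement of $C_{j+1}$ has $Q$-probability at least $\frac12$, and $Q$ conditioned on it has $\C$-norm at most $4\tau=16^{j+1-N}$. So the selector for the longer history finds $\theta$. The whole procedure is a composition of safe selectors.

\smallskip\noindent\emph{Step 2.} Apply Lemma \ref{lem:few} to $\C$ with $\epsilon=\tau/4$. Consider the selector that reads a sample $T$ of $k$ points and returns $\theta\in\Theta'$ if $T\subseteq\theta\cap O$ and $\Psi(\hat P_T)\le\tau$. At most one $\theta$ qualifies, since two would force $\|\hat P_T\|_\C=1$. Suppose $Q(\theta\cap O)=1$ and $\|Q\|_\C\le\tau/4=16^{j-N}$. By (F2), for $k$ large the selector returns $\theta$ with probability at least $\frac12$. It remains to verify the hypothesis of Lemma \ref{lem:square}.

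By (\ref{eq:hess}),
\[
\pi_\theta''=k(k-1)\,\E_{T\sim P^{k-2}}\,1[T\subseteq\theta\cap O]\iint1\big[x,y\in\theta\cap O,\ \Psi(\hat P_{T,x,y})\le\tau\big]\,\Delta(dx)\Delta(dy).
\]
Adjoining $x,y$ changes each empirical probability by at most $2/k$. Take $k\ge8/\gamma$, so that also $2/k\le\tau/4$. If $\Psi(\hat P_T)\le3\tau/4$, the double integral is $\Delta(\theta\cap O)^2\ge0$. If $\Psi(\hat P_T)>2\tau$, it is zero.

In the remaining case $\tau/2\le\|\hat P_T\|_\C\le2\tau$, so $T$ lies in at most one $\theta$. The maximum defining $\Psi(\hat P_{T,x,y})$ is attained in $\G_{\gamma/2}(\hat P_T)$. The double integral is therefore at least $-q_{\D_T}$, where $\D_T=\{\theta\cap O\}\cup\G_{\gamma/2}(\hat P_T)$. Under $\hat P_T$, Step 1 safely finds $\theta$. The induction on $r$ and Lemma \ref{lem:few}(ii),(iii) safely find a bounded family containing $\G_{\gamma/2}(\hat P_T)$. Neither selector depends on $k$. So for a large bounded $k$, Lemma \ref{lem:sub} gives $\sum_\theta\max(-\pi_\theta'',0)\le k^2U''$. Lemma \ref{lem:square} now completes the induction on $j$ and proves the Claim.

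\smallskip\noindent\emph{Step 3.} We return to an arbitrary $Q$. Put $a=\alpha/8$. Safely find $\omega$ within $\alpha'$ of $Q$ on $\C_{r-1,c'}$, with $c'$ and $\alpha'$ chosen below. Start afresh from $O=\Z$ and, while some $C\in\C$ has $\omega(C\cap O)>a\delta/2$, remove $C$ from $O$. There are at most $2/(a\delta)$ removals.

By inclusion and exclusion, the indicators of $C\cap O$ for $C\in\C$, and of $\theta\setminus O$ for $\theta\in\Theta$, are signed sums of boundedly many members of $\C_{r-1,c'}$ for a bounded $c'\ge2c$. Neither bound depends on $\alpha'$. We can thus choose $\alpha'\le a/c$ so that $Q(C\cap O)\le a\delta$ for all $C\in\C$, and so that $\omega$ estimates every $Q(\theta\setminus O)$ to within $a$.

Call $\theta$ heavy if $Q(\theta\cap O)\ge a$. The Claim then applies to $Q(\cdot|\theta\cap O)$. So under $Q$ one safe selector returns each heavy $\theta$ with probability at least some $\beta$ bounded away from zero, and there are at most $1/\beta$ heavy sets. Guess their number, run the selector that many times, and guess each $Q(\theta\cap O)$ on a grid of step $a$. Use the estimate zero for all other $\theta$. With probability bounded away from zero, every $Q(\theta)$ is now known to within $2a$.

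Finally, let $B\in\C_{r,c}$. If its rank is below $r$, use $\omega(B)$. Otherwise, by maximality, $\mathrm{rk}(B\cap\theta)=r$ for some $\theta\in\Theta$. For each of the at most $c$ sets $E$ whose intersection is $\theta$, we have $\mathrm{rk}(B\cap E)=r$ and hence $\mathrm{rk}(B\setminus E)<r$. Splitting by the first of these sets that a point misses writes $B\setminus\theta$ as a disjoint union of at most $c$ members of $\C$. The same holds for $\theta\setminus B$. So $Q(B)$ is known to within $2a+2c\alpha'\le\alpha/2$.
\end{proof}

\subsection{The Convex Polynomial}
Apply Lemma \ref{lem:few} to $\mathcal E$ and a given $\epsilon\in(0,1)$. By Lemma \ref{lem:est} with $r=\mathrm{rk}(\Z)$, $c=1$ and $\alpha=\gamma/12$, under every $Q$ we can safely find a bounded family containing $\G_{\gamma/2}(Q)$. Put $\D_T=\G_{\gamma/2}(\hat P_T)$. Lemma \ref{lem:sub} gives a single convex polynomial $U$ of bounded size with
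\begin{equation}\label{eq:dom}
\E_{T\sim P^n}\,q_{\D_T}\le U''\qquad\text{for all }n\ge n_0.
\end{equation}
Let $\xi_g$ be independent with a fixed smooth density supported in $[0,\gamma/4]$, and define
\[
\tilde\Psi(P)=\E\max_{g\in\G}\,(P(g)+b_g+\xi_g),\qquad B_m(P)=\E_{T\sim P^m}\tilde\Psi(\hat P_T).
\]

Let $m\ge\max(16/\gamma,n_0+2)$ and $T\in\Z^{m-2}$. Only sets in $\D_T$ can attain the maximum in $\tilde\Psi(\hat P_{T,x,y})$. Writing $u(x)=(1_g(x))_{g\in\D_T}$, we therefore have
\[
\tilde\Psi(\hat P_{T,x,y})=\varphi_T\big((u(x)+u(y))/m\big),
\]
where $\varphi_T$ is a convex function of boundedly many variables. It is a Lipschitz function convolved with a fixed smooth density, so its third derivatives are bounded independently of $m$.

Expand $\varphi_T$ to second order at zero and integrate against $\Delta(dx)\Delta(dy)$. The terms that miss $x$ or $y$ vanish. The mixed quadratic term is nonnegative by convexity. The remainder is at most $K/m^3$, with $K$ bounded, and it depends only on the atoms of $\D_T$. By (\ref{eq:hess}) and (\ref{eq:dom}), $B_m''\ge-(K/m)U''$. Hence $G=B_m+(K/m)U$ is convex.

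By Lemma \ref{lem:few}(i) and (F2), $|G(P)-\max_{E\in\mathcal E}P(E)|\le3\epsilon$ for a large bounded $m$. So $H=1-G+3\epsilon$ is a concave polynomial of bounded size with $R_\F\le H\le R_\F+6\epsilon$.

If $\mathcal X$ is countably infinite, exhaust it by finite sets and take a pointwise convergent subsequence of the functions $h$, which have a common degree and bound. Concavity and tightness pass to the limit for finitely supported distributions, and then to all distributions by continuity in total variation. Lemma \ref{lem:poly} completes the proof.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We adapt the be-the-leader argument \cite{KV}. Suppose that $|S(Q,Q)-R_\F(Q)|\le\frac1{16}$ and $S(Q,Q)\le S(P,Q)+\delta$ for all $P,Q$. Suppose also that every map $u\mapsto S((1-u)P+uP',z)$ is $L$-Lipschitz on $[0,1]$.

Let $2n\le d$. Walk down a tree of depth $2n$ from the definition of $d$, using fair random labels. Let $z_t$ be the $t$-th example and $P_t$ the empirical distribution of the first $t$. Since $R_\F(P_t)=0$, the quantity $\Phi_t=tS(P_t,P_t)$ satisfies $|\Phi_t|\le t/16$. For $t\ge2$,
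\[
\Phi_t=(t-1)S(P_t,P_{t-1})+S(P_t,z_t)\ge\Phi_{t-1}-(t-1)\delta+S(P_{t-1},z_t)-L/t.
\]
Given the past, $z_t$ is a fixed point with a fair label. Its law $Q_t$ has $R_\F(Q_t)=\frac12$, so $S(P_{t-1},Q_t)\ge\frac7{16}-\delta$. Taking expectations and summing over $n<t\le2n$ gives
\begin{equation}\label{eq:btl}
n/4\le2n^2\delta+L.
\end{equation}
In part 2, coupling the $m$ members shows that $L=m$ is valid. With $n=8m$, (\ref{eq:btl}) gives $\delta\ge1/(128m)$.

In part 1, $\delta=0$ and (\ref{eq:btl}) gives $d\le8L+1$. By Markov's inequality, a polynomial of degree $j$ on $[0,1]$ has derivative at most $j^2$ times its oscillation in absolute value. Since $0\le H\le\frac{17}{16}$, Lemma \ref{lem:poly} shows that $S(\cdot,z)$ has oscillation at most $3(m+1)^2$. A second use of Markov's inequality gives $L=3m^2(m+1)^2$, and the bound follows.

\section{Proof of Theorem \ref{thm:sep}}\label{app:sep}
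We use the polarization identity for a polynomial $G$ of degree $n$ with symmetric $h$:
\begin{equation}\label{eq:polar}
h(z_1,\dots,z_n)=\frac1{n!}\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}\,|I|^n\,G\big(\hat P_{(z_i)_{i\in I}}\big).
\end{equation}

We also use the theorem of Schoenberg and Rudin \cite{Schoenberg,Rudin}. If a function $g$, applied entrywise, preserves the positive semidefiniteness of all real matrices with entries in $(-1,1)$, then $g$ is a convergent power series on $(-1,1)$. No continuity is assumed. The hypothesis holds whenever $g(\ip u{u'})$ is a positive semidefinite kernel on the unit sphere of $\ell_2$. To see this, write the matrix as a Gram matrix, complete each vector to a unit vector in $L$ new orthogonal directions, average over these copies, and let $L\to\infty$.

\begin{lemma}\label{lem:analytic}
Fix a unit vector $v\in\ell_2$. Let $h$ be a bounded symmetric function of $n\ge3$ unit vectors that depends only on $b=(\ip v{z_i})_i$ and $\Sigma=(\ip{z_i}{z_j})_{ij}$. Suppose its polynomial is convex on finitely supported distributions. Then, for fixed $b$, $h$ is real analytic in each off-diagonal entry of $\Sigma$ separately, on the set where $\Sigma-bb^\top$ is positive definite.
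\end{lemma}
\begin{proof}
Fix $z_3,\dots,z_n$ and let $E$ be the span of these vectors and $v$. Write $z_i=p_i+a_iu_i$ for $i=1,2$, with $p_i\in E$, $a_i>0$ and $u_i$ a unit vector orthogonal to $E$. Varying $\Sigma_{12}$ alone amounts to varying $t=\ip{u_1}{u_2}\in(-1,1)$, and the relation is affine.

Let $P$ be supported on $z_3,\dots,z_n$ and put $h_P(x,y)=\int h(x,y,\cdot)\,dP^{n-2}$. By convexity,
\[
k(x,y)=h_P(x,y)-h_P(x,v)-h_P(v,y)+h_P(v,v)
\]
is positive semidefinite. For unit vectors $u,u'\perp E$, invariance gives $k(p_i+a_iu,p_j+a_ju')=g_{ij}(\ip u{u'})$, with $g_{12}=g_{21}$. Both functions $g_{11}+g_{22}\pm2g_{12}$ define positive semidefinite kernels on the unit sphere of $E^\perp$. Hence $g_{12}$ is analytic on $(-1,1)$. The last three terms of $k(z_1,z_2)$ do not depend on $t$, so $h_P(z_1,z_2)$ is analytic in $t$. By polarization in the last $n-2$ variables, so is $h$.
\end{proof}

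It suffices to find, for each $n\ge3$, a dimension $D$ and a finite set $W\ni0$ in the unit ball of $\mathbb R^D$ for which no concave polynomial of degree $n$ satisfies $R_W\le H\le R_W+\frac1{20}$ on distributions on the unit sphere of $\mathbb R^D$. Indeed, place these sets in orthogonal subspaces of $\ell_2$ and take their union. On the sphere of each subspace, the minimum risk of the union is that of the corresponding set.

Suppose that this fails for some $n$. Taking $G_W=1-2H$, for every $D$ and every such $W$ we obtain a convex polynomial of degree $n$ with
\begin{equation}\label{eq:GW}
-\tfrac1{10}\le G_W(P)-\max_{v\in W}\ip v{\mu_P}\le0.
\end{equation}
By (\ref{eq:polar}), its symmetric function $h_W$ satisfies $|h_W|\le K$, with $K$ depending only on $n$.

\paragraph{A random code.} Let $v_1,\dots,v_M$ be a maximal set of unit vectors in $\mathbb R^D$ with pairwise inner products at most $\frac12$. The cap $\{u:\ip uv\ge\frac12\}$ has measure at most $e^{-D/8}$, so $M\ge e^{D/8}$. Let $W$ consist of $0$ and a uniformly random subset of the $v_i$. Let $h_i^+$ and $h_i^-$ be the conditional expectations of $h_W$ given $v_i\in W$ and given $v_i\notin W$. Bessel's inequality for the independent inclusion signs gives, at every $\mathbf z=(z_1,\dots,z_n)$,
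\begin{equation}\label{eq:bessel}
\sum_{i=1}^M\big(h_i^+(\mathbf z)-h_i^-(\mathbf z)\big)^2\le4K^2.
\end{equation}

\paragraph{Symmetrization.} For a unit vector $v$, let $f_D^\pm$ be the average of $h_i^\pm(O\mathbf z)$ over a uniform index $i$ and a Haar orthogonal matrix $O$ conditioned on $Ov=v_i$. These averages depend only on $(b,\Sigma)$, are bounded by $K$, and define convex polynomials. Let $f^\pm$ be their pointwise limits along a fixed nonprincipal ultrafilter on $D$.

Every finite configuration in $\ell_2$ embeds in $\mathbb R^D$ for large $D$. So, for a fixed unit vector $v\in\ell_2$, the functions $f^\pm$ define convex polynomials $G^\pm$ on finitely supported distributions, and Lemma \ref{lem:analytic} applies to them. If $\mu_P=tv+u$ with $t\ge0$ and $u\perp v$, then (\ref{eq:GW}) gives
\begin{equation}\label{eq:gap}
G^+(P)\ge t-\tfrac1{10},\qquad G^-(P)\le\tfrac t2+\|u\|.
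\end{equation}

\paragraph{Vanishing on an open set.} Fix $\mathbf z$ with $\Sigma$ positive definite. If $i$ is uniform and $O$ is Haar, then $v=O^{-1}v_i$ is uniform and independent of $i$. The difference $f_D^+-f_D^-$ is the conditional expectation of $(h_i^+-h_i^-)(O\mathbf z)$ given $v$. By (\ref{eq:bessel}), its mean square is at most $4K^2e^{-D/8}$.

For $D\ge n+2$, the vector $b$ has density $c_{D,n}(\det\Sigma)^{-1/2}(1-b^\top\Sigma^{-1}b)^{(D-n-2)/2}$ on the ellipsoid $b^\top\Sigma^{-1}b<1$, where $c_{D,n}\ge2^{-n}$ and $\det\Sigma\le1$. Therefore
\[
\int_{b^\top\Sigma^{-1}b<1/5}(f_D^+-f_D^-)^2\,db\le2^{n+2}K^2(5/4)^{D/2}e^{-D/8}.
\]
The right side is summable in $D$, since $\log\frac54<\frac14$. Hence $f=f^+-f^-$ vanishes for almost every $(b,\Sigma)$ with $b^\top\Sigma^{-1}b<\frac15$. This open set contains the point $b=\frac14\mathbf 1$, $\Sigma=\frac12(I+\mathbf 1\mathbf 1^\top)$, where the quadratic form is below $\frac18$.

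\paragraph{Continuation.} It follows that there is an interval $J=[\frac14,\frac14+\delta]\subset(0,1)$ such that, for almost every $b\in J^n$, $f(b,\cdot)$ vanishes almost everywhere on an open box of off-diagonal entries. Fix such a $b$. By Fubini's theorem and separate continuity, applied one coordinate at a time, $f(b,\cdot)$ vanishes on the whole box. A separately analytic function that vanishes on an open sub-box of a box vanishes on that box, again one coordinate at a time. The set of unit-diagonal $\Sigma$ with $\Sigma-bb^\top$ positive definite is open and convex, so $f(b,\cdot)$ vanishes on all of it.

\paragraph{The contradiction.} Draw $b_1,\dots,b_L$ independently and uniformly from $J$. Let $e_1,\dots,e_L$ be orthonormal and orthogonal to $v$, and let $P$ be uniform on the points $b_jv+(1-b_j^2)^{1/2}e_j$. Almost surely $f$ vanishes on every $n$-tuple of distinct points among these, so $|G^+(P)-G^-(P)|\le Kn^2/L$. On the other hand, (\ref{eq:gap}) applies with $t\ge\frac14$ and $\|u\|\le L^{-1/2}$, and gives $G^+(P)-G^-(P)\ge\frac1{40}-L^{-1/2}$. For large $L$ these bounds contradict each other.

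\end{document}
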